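# Which Order Is Best in Federated Learning? Minimax Rates for Every Schedule of Noiseless Zero-Sum Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Vahidian et al. model a federated curriculum as a schedule of bounds on client gradient biases that sum to zero. From an upper bound for Local SGD, they argue that easy-to-hard training is preferable. We determine what any algorithm can achieve in this model, assuming noiseless gradients, a known schedule and unrestricted dimension.

For a smooth convex global objective and every schedule, we find the minimax error over all randomized algorithms up to absolute constants. It is governed by a 3/2-power energy of the uninterrupted runs of hard steps. Among all orderings of the same bias bounds, and up to constants, curriculum and anti-curriculum tie for worst and a uniformly random order is best. With $J$ local steps per round the gap is $O(\sqrt J)$, and a linearly growing schedule attains this up to a factor $\log^{3/2}J$.

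We also find the minimax rate for smooth nonconvex objectives, which does not depend on the order, and give upper and lower bounds under strong convexity. Our lower bounds use smooth, time-varying client losses that need not be convex.

## 1. Introduction

A curriculum presents easy data first. Vahidian et al. [1] studied this practice in federated learning and found that it beats anti-curriculum and random ordering on image benchmarks. Their explanation is that easy data look alike across clients. They formalize it by giving each local gradient a bias that cancels across clients and whose size grows during training. They then bound the error of Local SGD and observe that, with diminishing stepsizes, the bound favors a growing bias.

Comparing upper bounds for one method does not tell us which order is better. The known lower bounds for heterogeneous clients [2, 3, 4] do not tell us either, because they keep the client losses fixed in time.

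**Contributions:** We prove lower bounds for all algorithms and every schedule in the model of [1]. Without gradient noise, we match them up to absolute constants for convex and for nonconvex objectives. We address four questions.

**Q1:** *What is the smallest worst-case error that a given schedule allows?*

**Q2:** *Which ordering of a given collection of difficulties is best, and which is worst?*

**Q3:** *How large can the effect of ordering be?*

**Q4:** *Can more clients or more local steps remove the cost of the bias?*

Our findings, for the model of Section 2, are as follows.

- One function of the schedule, its *effective bias*, determines the convex minimax error (Theorem 1).
- For convex objectives, up to constants, sorting in either direction is the worst order and shuffling is the best (Theorem 4). For nonconvex objectives all orders have the same rate (Theorem 3).
- In the convex case the largest effect of ordering is $\sqrt J$, up to logarithms (Theorem 4).
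- For ill-conditioned strongly convex objectives, the cost of the bias survives any number of clients and local steps. Hence Theorem 1 of [1] cannot hold as printed (Section 4.2).

The reason sorting loses is that an easy step can correct the error accumulated during the hard steps before it, much as a communication does. Sorting puts all the easy steps together and wastes this ability.

## 2. Curriculum Components

**The oracle:** There are $Q\ge2$ clients and $T$ rounds of $J$ local steps. At step $(t,j)$, client $k$ chooses any $\theta\in\mathbb R^d$ and receives $\nabla f(\theta)+b_k^{(t,j)}(\theta)$. We use Assumption 1 of [1] with zero noise and all clients participating.

**Assumption 1.** *For all $t,j,k$ and $\theta$,*
$$\|b_k^{(t,j)}(\theta)\|^2\le B^{(t,j)},\qquad \sum_{k=1}^Q b_k^{(t,j)}(\theta)=0 .$$

**The algorithms:** An algorithm knows the schedule $(B^{(t,j)})$ and the parameters of the function class, and it may use shared randomness. A client's query may depend on all answers from earlier rounds and on its own answers in the current round. The output $\hat\theta$ may depend on all answers. There is no span condition and no bound on the queries.

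The *minimax error* of a class is the infimum of all $\varepsilon$ such that, in every dimension, some algorithm has error at most $\varepsilon$ with probability at least $2/3$ on every instance.

**The order:** List the steps in time order and end each round with an extra position, its *barrier*. This gives $n=T(J+1)$ positions. The *level* of position $i$ is $\zeta_i=\sqrt{B^{(t,j)}}$ at step $(t,j)$ and $\zeta_i=0$ at a barrier. Let $\zeta_{(N)}$ be the $N$th smallest level, with $\zeta_{(n+1)}=\infty$.

**The effective bias:** For $s\ge0$, an *$s$-run* is a maximal interval of positions whose levels all exceed $s$. For $S\subseteq[n]$ and real $N>0$, define
$$\mathcal E(S)=\int_0^\infty\sum_{s\text{-runs }I}|S\cap I|^{3/2}\,ds,\qquad \beta(N)=\min_{|S|\ge N}\frac{\mathcal E(S)}{|S|^{3/2}} .$$
We call $\mathcal E(S)$ the *energy* of $S$ and $\beta$ the *effective bias*. The function $\beta$ is nondecreasing, vanishes for $N\le T$, and is infinite for $N>n$.

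Our convex upper bounds run accelerated SGD on the estimator below. It is a randomly truncated telescoping sum [13, 14, 15] whose truncation law is fitted to the schedule. Lemma 3 specifies the inputs and explains how a barrier is queried.

> **Algorithm 1: One unbiased gradient from a fixed schedule**
>
> **Input:** a set $S'$ of positions, a scale $G$, a point $\theta$.
>
> 1. Wait for the first $j\in S'$ after all positions used so far.
> 2. For $i\ge j$ let $z_i=\min_{j\le l\le i}\zeta_l$ and $n_i=|S'\cap[j,i]|$. Let $\pi_i=z_i/(G\sqrt{n_i})$, with $\pi_i=0$ if $z_i=0$, and let $\pi_{j-1}=1$.
> 3. Draw $\tau\ge j$ with $\Pr(\tau>i)=\pi_i$, and query $\theta$ at positions $j,\dots,\tau$.
> 4. Let $g_i$ be the answer at the first position of least level in $[j,i]$, and let $g_{j-1}=0$.
> 5. **Return** $\hat g=\sum_{i=j}^{\tau}(g_i-g_{i-1})/\pi_{i-1}$.

## 3. Theoretical Analysis and Convergence Guarantees

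Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

The upper bounds hold for all biases allowed by Assumption 1. The lower bounds hold even when, at each step, the clients receive exact gradients of $CL$-smooth losses whose average is $f$.

**Theorem 1 (convex).** *Let $\mathcal R$ be the minimax value of $f(\hat\theta)-f^*$ over convex $L$-smooth $f$ with a minimizer of norm at most $D$. For every schedule,*
$$\mathcal R\asymp\Lambda:=\min_{N\in[n]}\Big\{\frac{LD^2}{N^2}+D\,\beta(N)\Big\}.$$

**Theorem 2 (strongly convex).** *Let $\mathcal R_\mu$ be the same quantity when $f$ is also $\mu$-strongly convex, and let $\kappa=L/\mu$. For every schedule and every $N\ge C\sqrt\kappa$,*
$$c\min\Big\{\mu D^2,\frac{\beta(c\sqrt\kappa)^2}{\mu}\Big\}\le\mathcal R_\mu\le C\Big(\mu D^2e^{-cN/\sqrt\kappa}+\frac{\beta(N)^2}{\mu}\Big).$$

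The two sides evaluate $\beta$ at different arguments, and we do not claim that they match for every schedule.

**Theorem 3 (nonconvex).** *Let $\mathcal R_{\rm nc}$ be the minimax value of $\|\nabla f(\hat\theta)\|^2$ over $L$-smooth $f$ with $f(0)-\inf f\le\Delta$. For every schedule,*
$$\mathcal R_{\rm nc}\asymp\min_{N\in[n]}\Big\{\frac{L\Delta}{N}+\zeta_{(N)}^2\Big\}.$$

The right side does not depend on the order of the steps. Unlike Theorem 2 of [1], this class does not assume bounded gradients.

## 4. Effect of the Curriculum

### 4.1 Effect of ordering

An *ordering* permutes the $TJ$ step levels and leaves the barriers in place. The algorithm is told the resulting schedule. Write $\uparrow$ for the increasing ordering and $\downarrow$ for the decreasing one. Both the client-based and the data-based schedules analyzed in [1] are increasing.

Define two quantities that do not depend on the ordering:
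$$\nu(s)=|\{i\in[n]:\zeta_i\le s\}|,\qquad H(N)=\int_0^{\zeta_{(N)}}\frac{ds}{\sqrt{\nu(s)}} .$$

**Theorem 4.** *Consider the convex class of Theorem 1, and let $o$ be any ordering.*

*(a) Sorting is worst: $\mathcal R_o\le C\mathcal R_\uparrow$ and $\mathcal R_\uparrow\asymp\mathcal R_\downarrow$.*

*(b) Shuffling is best: a uniformly random ordering satisfies $\mathbb E\,\mathcal R_{\rm rand}\le C\mathcal R_o$. Moreover,*
$$\mathbb E\,\mathcal R_{\rm rand}\asymp\Lambda_*:=\min_{N\in[n]}\Big\{\frac{LD^2}{N^2}+D\,H(N)\Big\}.$$

*(c) Always $\mathcal R_o\le C\sqrt J\;\mathbb E\,\mathcal R_{\rm rand}$. For $T=J\ge2$ and the linear schedule $B^{(t,j)}=L^2D^2T^{-4}(t+j/J)$,*
$$\mathcal R_\uparrow\ge\frac{c\sqrt J}{\log^{3/2}J}\;\mathbb E\,\mathcal R_{\rm rand}.$$

*(d) Part (a) and the first claim of (b) also hold when steps are permuted, sorted and shuffled only within their own rounds.*

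### 4.2 Effect of the number of clients and local steps

Suppose $B^{(t,j)}\ge B_t>0$ throughout round $t$. If $|S|\ge2T$, then at least half of $S$ consists of steps, say $k_t$ of them in round $t$. Hölder's inequality gives
$$\mathcal E(S)\ge\sum_t\sqrt{B_t}\,k_t^{3/2}\ge\Big(\sum_tk_t\Big)^{3/2}\Big(\sum_t1/B_t\Big)^{-1/2}.$$
Therefore
$$\beta(2T)\ge\Big(8\sum_t1/B_t\Big)^{-1/2}.\tag{1}$$

For a constant bound $B$, take $S$ to be all barriers or all steps. Together with (1), this gives
$$\mathcal R\asymp\frac{LD^2}{J^2T^2}+\min\Big\{\frac{LD^2}{T^2},\,D\sqrt{B/T}\Big\}.$$

For $\kappa\ge CT^2$, Theorem 2 and (1) give, for all $J$ and $Q$,
$$\mathcal R_\mu\ge c\min\Big\{\mu D^2,\ \frac1{\mu\sum_t1/B_t}\Big\}.\tag{2}$$

Theorem 1 of [1] bounds $\mathbb E\|\hat\theta-\theta^*\|^2$ by a contraction term plus bias and noise terms divided by $Q$. With a constant stepsize and fixed $T$, that bound tends to zero if we let $Q\to\infty$ and then $J\to\infty$. Since $f-f^*\le\frac L2\|\theta-\theta^*\|^2$, this contradicts (2). So its bias terms cannot all carry the factor $1/Q$.

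## 5. Conclusion

In the noiseless zero-sum bias model, we determined the convex and nonconvex minimax rates of every schedule. In neither class does an easy-to-hard order improve on any other order by more than a constant factor. In the convex class it can be polynomially worse than shuffling.

These are worst-case statements, and they do not contradict the experiments of [1]. They show that an explanation of those experiments must use more than Assumption 1, such as properties of the optimizer or of the data. Matching bounds with gradient noise, with convex client losses, or for every strongly convex schedule are not established here.

---

# Supplementary Document

Section S1 collects tools. Section S2 proves Theorems 1–3, Section S3 proves Theorem 4, and Section S4 discusses earlier work.

## S1. Preliminary

**Potentials.** Let $N_S(j,s)$ count the $i\in S\cup\{j\}$ such that $i\ge j$ and all levels in $[j,i]$ exceed $s$. Put
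$$\Phi_S(j)=\int_0^\infty\sqrt{N_S(j,s)}\,ds .$$
This potential is at least $\zeta_j$, is nondecreasing in $S$, and depends only on $S\cap(j,n]$. A run containing $m$ points of $S$ contributes $\sqrt1+\dots+\sqrt m\in[\frac23m^{3/2},m^{3/2}]$ to $\sum_{j\in S}\sqrt{N_S(j,s)}$. Hence
$$\tfrac23\,\mathcal E(S)\le\sum_{j\in S}\Phi_S(j)\le\mathcal E(S).\tag{3}$$

**Accelerated SGD.** The next lemma is due to Lan [16]. We include the proof because our gradient estimates are not identically distributed.

**Lemma 1.** *Let $f$ be convex and $L$-smooth, and let $\mathbb E\|\theta_0-\theta^*\|^2\le D_0^2$. From $m$ conditionally unbiased gradients of conditional variance at most $\sigma^2$, one can compute $\hat\theta$ with*
$$\mathbb Ef(\hat\theta)-f^*\le4LD_0^2/m^2+3\sigma D_0/\sqrt m .$$

**Proof.** Let $\gamma=\min\{1/(4L),D_0/(\sigma m^{3/2})\}$, $\alpha_l=\gamma l$ and $A_l=\gamma l(l+1)/2$. Start from $y_0=z_0=\theta_0$ and set
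$$x_l=\frac{A_{l-1}y_{l-1}+\alpha_lz_{l-1}}{A_l},\qquad z_l=z_{l-1}-\alpha_l\hat g_l,\qquad y_l=\frac{A_{l-1}y_{l-1}+\alpha_lz_l}{A_l},$$
where $\hat g_l=\nabla f(x_l)+\xi_l$. Since $L\alpha_l^2/A_l\le1/2$, smoothness and convexity give
$$A_l(f(y_l)-f^*)-A_{l-1}(f(y_{l-1})-f^*)\le\alpha_l\langle\nabla f(x_l),z_l-\theta^*\rangle+\tfrac14\|z_l-z_{l-1}\|^2 .$$
By the update of $z_l$ and Young's inequality, the right side is at most
$$\tfrac12\|z_{l-1}-\theta^*\|^2-\tfrac12\|z_l-\theta^*\|^2-\alpha_l\langle\xi_l,z_{l-1}-\theta^*\rangle+\alpha_l^2\|\xi_l\|^2 .$$
Summing and taking expectations gives $\mathbb Ef(y_m)-f^*\le D_0^2/(\gamma m^2)+2\gamma\sigma^2m$. Substitute the value of $\gamma$. ∎

**Hidden coordinates.** The convex and nonconvex lower bounds share the following setup. Let $N$ be an integer, and let $S=\{p_1<p_2<\cdots\}$ contain every barrier and satisfy $|S|<N$. Put $p_0=0$.

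Give each element of $S$ two coordinates, one in *copy 1* and one in *copy 2*. Order the coordinates by round, within a round by copy, and within a copy by time. Append spare coordinates until there are $M=2N$ in total. Coordinate $M$ is always spare.

Fix a step $i$ and $a\in\{1,2\}$. Let $m_a$ be the copy-$a$ coordinate of the first $p_q\ge i$, and let $m_a'$ be that of the first $p_q>i$. Both points lie in the round of $i$, because its barrier is in $S$. Thus
$$m_1\le m_1'<m_2\le m_2'<M .$$

Divide the clients into groups of sizes $Q_1=\lfloor Q/2\rfloor$ and $Q_2=\lceil Q/2\rceil$. Given an objective $F$ and functions $h_1,h_2$ chosen for step $i$, give the groups the losses
$$F_1=F-h_1+\frac{Q_2}{Q_1}h_2,\qquad F_2=F-h_2+\frac{Q_1}{Q_2}h_1.\tag{4}$$
The biases sum to zero and have norm at most $3\max_a\|\nabla h_a\|$.

Finally, let $V$ be a uniformly random $d\times M$ matrix with orthonormal columns $v_1,\dots,v_M$.

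**Lemma 2.** *Suppose each group loss is a $C^1$ function of $\|\theta\|^2$ and $y=V^\top\theta$, given by a formula that does not involve $d$ or $V$. Suppose that for some $\eta>0$, at every step and for both groups,*
$$|y_q|\le\eta\|\theta\|\ \text{ for all }q\ge m_a\quad\Longrightarrow\quad\partial F_a/\partial y_q=0\ \text{ for all }q\ge m_a'.\tag{5}$$
*Then $\Pr(|\langle v_M,\hat\theta\rangle|\le\eta\|\hat\theta\|)\to1$ as $d\to\infty$, uniformly over algorithms.*

**Proof.** Fix the algorithm's random seed. Consider an observer with two actions. It may *probe* a point $\theta$ and learn $V^\top\theta$, or it may *open* the next column of $V$ and learn that column.

The observer simulates each round by running all steps of group 1 and then all steps of group 2. This is possible because clients do not interact within a round. Before a step of group $a$, it opens columns until exactly those with $q<m_a$ are open. It then probes the group's queries, opens the columns with $q<m_a'$, and computes the answers while omitting the terms along unopened columns. At the end it probes the output, with $v_M$ still unopened.

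By (5), the simulation is exact provided every probe satisfies $|\langle v_q,\theta\rangle|\le\eta\|\theta\|$ for all columns unopened at that time. It suffices to show that this event has probability tending to one.

Let $W$ be the span of the probes and opened columns so far, and let $\epsilon=\max_{q\text{ unopened}}\|P_Wv_q\|$. The number $A$ of actions does not depend on $d$. An orthogonal map that fixes $W$ pointwise leaves the observer's transcript unchanged. So the conditional law of $V$ given the transcript is invariant under such maps.

- A probe enlarges $W$ by at most one unit vector $u\perp W$, which is determined by the transcript. By invariance, $\mathbb E\langle u,v_q\rangle^2\le1/(d-A)$.
- Opening $v_p$ enlarges $W$ by the unit vector $u$ proportional to $v_p-P_Wv_p$. Since $v_p\perp v_q$, we have $|\langle u,v_q\rangle|\le\epsilon^2/\sqrt{1-\epsilon^2}$ for every other unopened $q$.

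By induction over the $A$ actions, $\epsilon\to0$ in probability after each action, uniformly over algorithms. A probe lies in $W$ once it is made, so $|\langle v_q,\theta\rangle|\le\epsilon\|\theta\|$. ∎

By averaging over $V$, for large $d$ every algorithm has a fixed $V$ on which $|\langle v_M,\hat\theta\rangle|\le\eta\|\hat\theta\|$ holds with probability greater than $1/2$.

## S2. Convergence Theory

### S2.1 Convex Problems

We first show that a set of low energy supplies many unbiased gradients.

**Lemma 3.** *Let $S$ be nonempty and let $G=2\mathcal E(S)/|S|$. A federated algorithm can answer $\lfloor|S|/72\rfloor$ adaptive gradient requests so that, with probability at least $5/6$, all its answers agree with those of a conditionally unbiased oracle of conditional variance at most $2G^2$.*

**Proof.** By (3), at least half of the points $j\in S$ have $\Phi_S(j)\le G$. At least half of those lie in rounds of one parity. Call them $S'$. Then $|S'|\ge|S|/4$, and $\zeta_j\le\Phi_{S'}(j)\le G$ for all $j\in S'$.

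Client 1 runs Algorithm 1 in the rounds of that parity. To query the barrier of round $t<T$, all clients query the requested point at the first step of round $t+1$. Their average is the exact gradient, and it is known before round $t+2$.

Define the comparison oracle by the same procedure, with two changes. It may also query the last barrier, and it returns exact gradients once $S'$ is exhausted.

Consider one request, starting at $j$. The numbers $\pi_i$ are nonincreasing, and they vanish at the first position $i^*\ge j$ of level zero. So $\tau\le i^*$, and the request ends within its round.

For $j-1\le i<i^*$ put $X_i=\mathbf 1\{\tau>i\}/\pi_i$. This is a martingale with $X_{j-1}=1$ and $\mathbb E(X_i-X_{i-1})^2=1/\pi_i-1/\pi_{i-1}$. The vectors $g_i$ do not depend on $\tau$. They satisfy $\|g_i-\nabla f(\theta)\|\le z_i$, and in particular $g_{i^*}=\nabla f(\theta)$. Summation by parts gives
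$$\hat g=\nabla f(\theta)-\sum_{i=j}^{i^*-1}(X_i-X_{i-1})\big(g_i-\nabla f(\theta)\big).$$
So $\hat g$ is unbiased. With sums over $j\le i<i^*$, its variance is at most
$$\sum_i\Big(\frac1{\pi_i}-\frac1{\pi_{i-1}}\Big)z_i^2\le\sum_i\frac{z_i^2-z_{i+1}^2}{\pi_i}\le2G\sum_i(z_i-z_{i+1})\sqrt{n_i}=2G\,\Phi_{S'}(j)\le2G^2 .$$

A later point of $S'$ is used only if $\tau$ exceeds its predecessor in $S'$. If $G=0$, the request uses one point. Otherwise the expected number of points of $S'$ that it uses is at most
$$1+\sum_{i\in S',\,i\ge j}\pi_i=1+\frac1G\int_0^\infty\sum_{l=1}^{N_{S'}(j,s)}\frac1{\sqrt l}\,ds\le1+\frac{2\Phi_{S'}(j)}G\le3 .$$

All requests together use at most $|S|/24\le|S'|/6$ points in expectation, and they use the points in order. By Markov's inequality, with probability at least $5/6$ the last point of $S'$ is never reached. In that case neither change in the comparison oracle takes effect. ∎

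For the lower bound we run the same potential backwards in time. Given $G>0$, scan $j=n,n-1,\dots,1$ and put $j$ into $S$ when $\Phi_S(j)\le G$. The resulting *greedy set* contains every barrier and satisfies
$$j\in S\iff\Phi_S(j)\le G .$$
Each omitted position has a large potential. The next lemma turns this into a vector that the schedule allows an adversary to reveal gradually.

**Lemma 4.** *Let $S=\{p_1<p_2<\cdots\}$ be the greedy set. For each $m\le|S|$ there is a nonnegative vector $u_m\in\mathbb R^{|S|}$ such that:*

1. *$u_m$ is supported on indices $q\ge m$ with $p_q$ in the round of $p_m$;*
2. *$\|u_m\|_1\ge G/2$;*
3. *$\sum_{q:\,p_q>i}u_{m,q}^2\le\zeta_i^2$ for every position $i>p_{m-1}$.*

**Proof.** If $p_m=p_{m-1}+1$, take $u_m=Ge_m$. Otherwise let $j$ be a position of least level strictly between $p_{m-1}$ and $p_m$. For $0\le s<\zeta_j$ put
$$A(s)=\{q\ge m:\zeta_l>s\text{ whenever }p_{m-1}<l<p_q\},\qquad u_m=\int_0^{\zeta_j}\frac{\mathbf 1_{A(s)}}{\sqrt{|A(s)|}}\,ds .$$

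If $q\in A(s)$, no barrier lies strictly between $p_{m-1}$ and $p_q$. This gives the first property.

The set $A(s)$ contains $m$, and it contains every $q$ for which $p_q$ is counted by $N_S(j,s)$. Hence $|A(s)|\ge\max\{1,N_S(j,s)-1\}\ge N_S(j,s)/2$. Since $j\notin S$, we get $\|u_m\|_1\ge\Phi_S(j)/\sqrt2>G/2$.

Finally, suppose $A(s)$ contains some $q$ with $p_q>i>p_{m-1}$. Then $s<\zeta_i$. The integrand is a unit vector, so the triangle inequality gives the third property. ∎

**Lemma 5.** *There is an absolute constant $c_0\in(0,1]$ such that, for every integer $N\ge1$,*
$$\mathcal R\ge c_0\min\{LD^2/N^2,\ D\beta(N)\}.$$

**Proof.** Put $G=\frac12\sqrt N\min\{\beta(N),LD/N^2\}$. We may assume $G>0$. Let $S$ be the greedy set. By (3), $\mathcal E(S)\le\frac32G|S|$. If $|S|\ge N$, then $\beta(N)$ is finite and $\beta(N)\le\frac32G/\sqrt N\le\frac34\beta(N)$, which is impossible. So $|S|<N$, and we can use the coordinates of Section S1. We write $y_{\ge m}$ for $(y_m,\dots,y_M)$.

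*Step 1: the vectors.* Let $\lambda=G/1000$ and $\ell=L/4$. Then
$$\lambda\le\ell D/(176M^{3/2}).\tag{6}$$
Place each vector of Lemma 4 in each of the two copies, and rescale it to have $\ell_1$ norm $\lambda$. The scaling factor is at most $1/500$. For a spare coordinate $m$, use $\lambda e_m$.

This gives nonnegative vectors $w_1,\dots,w_M\in\mathbb R^M$, with $w_m$ supported on coordinates $\ge m$. At every step $i$, Lemma 4 gives
$$\|(w_m)_{\ge m_a'}\|\le\zeta_i/500\ \text{ for }m\le m_a,\qquad (w_m)_{\ge m_2}=0\ \text{ for }m\le m_1.\tag{7}$$

*Step 2: the objective.* For $Y=(y_0,y)\in\mathbb R\times\mathbb R^M$, let $\delta=9\lambda^2/\ell$ and define
$$\Psi(Y)=\max\Big\{2\lambda(y_0-D),\ \max_m\big[\langle w_m,y\rangle-m\delta\big]\Big\},\qquad\phi(Y)=\min_{Y'}\Big\{\Psi(Y')+\frac\ell2\|Y-Y'\|^2\Big\}.$$
The function $\Psi$ is convex and $2\lambda$-Lipschitz. So its Moreau envelope $\phi$ is convex and $\ell$-smooth, with $\Psi-2\lambda^2/\ell\le\phi\le\Psi$. Also $\nabla\phi(Y)\in\partial\Psi(Y')$ for some $Y'=(y_0',y')$ within distance $2\lambda/\ell$ of $Y$. In particular, $0\le\partial\phi/\partial y_0\le2\lambda$. We need two more properties:
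$$\|y_{\ge m}\|\le2\lambda/\ell\ \Longrightarrow\ \nabla_y\phi(Y)\in\operatorname{conv}\{0,w_1,\dots,w_m\},\tag{8}$$
$$y_0>3D\text{ and }\|y\|<y_0\ \Longrightarrow\ \nabla_y\phi(Y)=0.\tag{9}$$

For (8), we have $|\langle w_q,y'\rangle|\le4\lambda^2/\ell<\delta/2$ for all $q\ge m$. So at $Y'$, every piece after the $m$th is strictly below the $m$th. For (9), at $Y'$ the piece $2\lambda(y_0'-D)$ exceeds all others by at least $\lambda(y_0-2D-6\lambda/\ell)>0$.

Now set
$$f(\theta)=\phi\big(\rho(\theta),V^\top\theta\big),\qquad\rho(\theta)=\sqrt{D^2/16+\|\theta\|^2}.$$
The function $f$ is convex, because $\rho$ is convex and $\phi$ is convex and nondecreasing in $y_0$. The inner map is $\sqrt2$-Lipschitz and $\nabla\rho$ is $(4/D)$-Lipschitz. So $f$ is smooth with constant $2\ell+8\lambda/D\le L$.

*Step 3: the gap.* Let $\Gamma=\lambda D/(4\sqrt M)$. At $\theta=-DV\mathbf 1/(4\sqrt M)$ we have $\rho<D/2$, and $\langle w_m,y\rangle=-\Gamma$ for all $m$. Hence $\inf f\le-\Gamma$.

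By (6), $(9M+3)\lambda^2/\ell\le\Gamma/2$. If $\|\theta\|\ge D$, then $f(\theta)\ge-2\lambda^2/\ell\ge-\Gamma/2$. So $f$ has a minimizer of norm at most $D$.

If $|y_M|\le\lambda/\ell$, the last piece gives $f(\theta)\ge-(9M+3)\lambda^2/\ell\ge-\Gamma/2$. Combining the two cases, for any $\eta\le\lambda/(\ell D)$,
$$|\langle v_M,\theta\rangle|\le\eta\|\theta\|\ \Longrightarrow\ f(\theta)-f^*\ge\Gamma/2.\tag{10}$$

*Step 4: the client losses.* Fix a step $i$. If $\zeta_i=0$, take $h_1=h_2=0$ and $r=\lambda/\ell$.

Otherwise let $r=\min\{\lambda,\zeta_i/500\}/\ell$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/3]$, vanishes on $[1,\infty)$, and has $|\chi'|\le2$. Let $\Pi_a$ be the projection that sets $y_{\ge m_a'}$ to zero. Define
$$\chi_2=\chi(\|y_{\ge m_2}\|/r),\qquad\chi_1=\chi_2\cdot\chi\big(\|(y_{m_1},\dots,y_{m_2-1})\|/r\big),\qquad h_a=\chi_a\cdot(\phi-\phi\circ\Pi_a).$$
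The losses are given by (4) with $F=\phi$, evaluated at $(\rho(\theta),V^\top\theta)$.

The convex set $K_a=\{\|y_{\ge m_a}\|\le2r\}$ contains the support of $\chi_a$ and is preserved by $\Pi_a$. On $K_a$, (7) and (8) give $\|(\nabla_y\phi)_{\ge m_a'}\|\le\ell r$. Hence, on $K_a$,
$$|\phi-\phi\circ\Pi_a|\le2\ell r^2,\qquad\|\nabla(\phi-\phi\circ\Pi_a)\|\le\ell r+2\ell r .$$
Since $\|\nabla\chi_a\|\le4/r$, we get $\|\nabla h_a\|\le11\ell r$ everywhere. The biases therefore have norm at most $33\sqrt2\,\ell r\le\zeta_i$, so Assumption 1 holds.

Also $\|\nabla^2\chi_a\|\le C/r^2$, so the product rule shows that $h_a$ is $C\ell$-smooth. As in Step 2, the client losses are then $CL$-smooth.

*Step 5: condition (5).* Suppose $\|y_{\ge m_a}\|<r/3$. We claim that $\partial F_a/\partial y_q=0$ for all $q\ge m_a'$. If $\zeta_i=0$, this follows from (7) and (8).

If $\zeta_i>0$, then $\chi_a=1$ near $Y$. So $\phi-h_a=\phi\circ\Pi_a$ near $Y$, and this does not depend on $y_{\ge m_a'}$. For the remaining term in (4), note that on $K_1$ the function $\phi$ does not depend on $y_{\ge m_2}$, by (7) and (8).

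- For $a=1$, this gives $h_2=0$ near $Y$.
- For $a=2$, we have $\chi_2=1$ near $Y$, and $\chi_1$ is supported inside $K_1$. So $h_1$ does not depend on $y_{\ge m_2}$ near $Y$.

This proves the claim. Choose $\eta>0$ with $3D\eta\sqrt M<r/3$ at every step. This choice also gives $\eta\le\lambda/(\ell D)$. If $\rho(\theta)\le3D$, then (5) follows from the claim. If $\rho(\theta)>3D$, then (9) shows that $\phi$ does not depend on $y$ nearby and that $h_1=h_2=0$ nearby, so (5) holds again.

Lemma 2 and (10) give $\mathcal R\ge\Gamma/2=c_0\min\{LD^2/N^2,D\beta(N)\}$. ∎

**Proof of Theorem 1.** For the upper bound, let $N$ attain $\Lambda$ and let $S$ attain $\beta(N)$. If $|S|<72$, output $0$, whose error is at most $LD^2/2\le C\Lambda$. Otherwise Lemma 3 supplies $m\ge|S|/144\ge N/144$ gradients with
$$\sigma/\sqrt m\le C\,\mathcal E(S)/|S|^{3/2}=C\beta(N).\tag{11}$$
With the comparison oracle, Lemma 1 gives expected error at most $C\Lambda$. By Markov's inequality and Lemma 3, the actual error is at most $6C\Lambda$ with probability at least $2/3$.

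For the lower bound, let $N$ be the least positive integer with $D\beta(N)>LD^2/N^2$. Then $2\le N\le n+1$, and $\Lambda\le2LD^2/(N-1)^2\le8LD^2/N^2$. Lemma 5 gives $\mathcal R\ge c_0\Lambda/8$. ∎

### S2.2 Strongly Convex Problems

**Proof of Theorem 2.** For the upper bound we restart Lemma 1, as in [17]. We may assume $N\le n$. Take $S$ attaining $\beta(N)$, and let $m$ and $\sigma$ be as in (11).

Let $m_0=\lceil8\sqrt\kappa\rceil$. Suppose a stage of length $m'\ge m_0$ starts from a point with $\mathbb E\|\theta-\theta^*\|^2\le2E/\mu$. Its expected final gap is at most
$$\frac E8+3\sigma\sqrt{\frac{2E}{\mu m'}}\le\frac E4+\frac{36\sigma^2}{\mu m'} .$$
By strong convexity, the right side can serve as $E$ for the next stage.

Start with $E=\mu D^2/2$ and run $K=\lfloor m/(2m_0)\rfloor\ge1$ stages. Give stage $l$ the length $m_0+\lfloor m2^{l-K-2}\rfloor$. The lengths sum to at most $m$, and the final expected gap is at most $4^{-K}\mu D^2+288\sigma^2/(\mu m)$. Now use (11), Markov's inequality and Lemma 3.

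For the lower bound, let $N_0=\lfloor\sqrt{c_0\kappa/2}\rfloor$. If $N_0=0$ or $\beta(N_0)=0$, there is nothing to prove. Otherwise $\kappa\ge2$ and $N_0\ge c\sqrt\kappa$. Put $D_0=\min\{D,c_0\beta(N_0)/\mu\}$.

Take a convex instance $f$ with parameters $(L/2,D_0)$, and add $\frac\mu2\|\theta\|^2$ to all losses. The new objective is $L$-smooth and $\mu$-strongly convex, and its minimizer has norm at most $D_0$. Any $\varepsilon$-minimizer of it is an $(\varepsilon+\mu D_0^2/2)$-minimizer of $f$. Lemma 5 gives
$$\mathcal R_\mu+\frac{\mu D_0^2}2\ge c_0\min\Big\{\frac{LD_0^2}{2N_0^2},\,D_0\beta(N_0)\Big\}\ge\mu D_0^2 .$$
Thus $\mathcal R_\mu\ge\mu D_0^2/2$. ∎

### S2.3 Nonconvex Objectives

**Proof of Theorem 3.** *Upper bound.* If $N<4$, output $0$, where $\|\nabla f\|^2\le2L\Delta$. Otherwise, among the $N$ positions of lowest level, at least $N/2-1\ge N/4$ lie in rounds of one parity and differ from the last barrier. Client 1 runs gradient descent from $0$ on these positions, querying barriers as in Lemma 3. Each answer $g$ satisfies
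$$f(\theta-g/L)\le f(\theta)-\frac{\|\nabla f(\theta)\|^2-\zeta_{(N)}^2}{2L}.$$
So some queried point has $\|\nabla f\|^2\le8L\Delta/N+\zeta_{(N)}^2$. Output the point with the shortest answer. Its gradient norm is larger by at most $2\zeta_{(N)}$.

*Lower bound.* Let $N$ be the least integer with $\zeta_{(N)}^2>L\Delta/N$. Then $N\ge2$, and the minimum in the theorem is at most $4L\Delta/N$. The set $S=\{i:\zeta_i<\zeta_{(N)}\}$ contains the barriers and has $|S|<N$, so we can use the coordinates of Section S1.

We use a one-sided variant of the chain in [21]. Let $\Theta$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\omega(z)=5(\arctan z+\pi/2)$, so that $\omega'\ge1$ on $[-2,2]$. With $y=V^\top\theta$ and $z_0=1$, put
$$z_q=y_q-\eta\sqrt{1+\|\theta\|^2},\qquad\psi_q=-\Theta(z_{q-1})\,\omega(z_q),\qquad F=\frac{\|\theta\|^2}8+\sum_{q=1}^M\psi_q .$$
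Here $\eta=c_1/M$ for a small absolute constant $c_1$.

As a function of $z$, the sum has bounded partial derivatives and a bounded tridiagonal Hessian. So there is an absolute constant $C_1$, valid for all $c_1\le1$, such that $F$ is $C_1$-smooth, $F(0)-\inf F\le C_1M$, and each $\psi_q$ is $C_1$-smooth and $C_1$-Lipschitz. For small $c_1$, differentiation gives
$$\nabla F=\alpha\theta-V\xi,\qquad\tfrac14\le\alpha\le\tfrac13,\qquad0\le\Theta(z_{q-1})\,\omega'(z_q)\le\xi_q\le C_1 .$$

Suppose $\|\nabla F(\theta)\|\le1/4$. Then $\|\theta\|\le1+4C_1\sqrt M$, so $z_q\ge y_q-1$ when $c_1$ is small. Also $\alpha y_q\ge\xi_q-1/4$, so $z_q\ge-2$ for all $q$. If some $z_q<1$, the first such $q$ has $\xi_q\ge1$. Then $y_q\ge9/4$ and $z_q>1$, a contradiction. Hence $z_M\ge1$, and in particular $y_M>\eta\|\theta\|$.

In (4), take $h_a=0$ at steps in $S$, where $m_a'=m_a+1$. Take $h_a=\psi_{m_a}$ at all other steps, where $m_a'=m_a$. Under the hypothesis of (5), we have $z_q<0$ for $q\ge m_a$. So every $\psi_q$ with $q>m_a$ vanishes nearby. In both cases $F_a$ then involves only the $\psi_q$ with $q<m_a'$, and (5) holds.

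Finally, set $f(\theta)=(C_1\varepsilon^2/L)\,F(L\theta/(C_1\varepsilon))$ with $\varepsilon^2=L\Delta/(9C_1^2N)$, and rescale the client losses in the same way. Then $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$. The biases vanish on $S$, and elsewhere they have norm at most $3C_1\varepsilon\le\zeta_{(N)}\le\zeta_i$. Condition (5) is invariant under rescaling. Lemma 2 gives $\mathcal R_{\rm nc}\ge\varepsilon^2/16=cL\Delta/N$. ∎

## S3. Effect of Ordering

**Proof of Theorem 4.** By Theorem 1 it suffices to compare values of $\Lambda$. We label the steps, so that a set of steps can be followed from one ordering to another. We repeatedly use the inequality $(x+y)^{3/2}\ge x^{3/2}+y^{3/2}$.

*(a)* The runs of $\downarrow$ are mirror images of the runs of $\uparrow$. So $\beta_\downarrow=\beta_\uparrow$.

Take a set $S$ in the ordering $\uparrow$. Split it into barriers, steps of round 1, and later steps. One part has at least $|S|/3$ elements. We find a set of the same size as that part whose energy under $o$ is at most $2\mathcal E_\uparrow(S)$.

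Barriers have energy zero. For the steps of round 1, keep the same labelled steps. Under $\uparrow$, those above any level $s$ lie in a single run, so reordering cannot increase their energy.

For the later steps, suppose $S$ has $k_t$ steps in round $t\ge2$. Independently for each $t$, choose $k_t$ of the $J$ steps of sorted round $t-1$ uniformly at random.

Fix $s$, and let $\mathcal T$ be the set of $t\ge2$ such that sorted round $t-1$ contains a level above $s$. For $t\in\mathcal T$, the steps of sorted round $t$ form one $s$-run. So the integrand of $\mathcal E_\uparrow(S)$ is at least $\sum_{t\in\mathcal T}k_t^{3/2}$.

Let $P_{tt'}$ be the fraction of sorted round $t-1$ that $o$ places in round $t'$. The rows of $P$ sum to $1$, and its columns sum to at most $1$. Let $X_{t'}$ count the steps chosen for some $t\in\mathcal T$ that land in round $t'$. The integrand of the new energy is at most $\sum_{t'}X_{t'}^{3/2}$.

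Each $X_{t'}$ is a sum of independent hypergeometric variables. Its mean is $x_{t'}=\sum_{t\in\mathcal T}P_{tt'}k_t$, and its variance is at most $x_{t'}$. The Cauchy–Schwarz and Jensen inequalities give
$$\sum_{t'}\mathbb EX_{t'}^{3/2}\le\sum_{t'}\big(x_{t'}^{3/2}+x_{t'}\big)\le\sum_{t\in\mathcal T}\big(k_t^{3/2}+k_t\big)\le2\sum_{t\in\mathcal T}k_t^{3/2}.$$
Integrating over $s$ shows that some choice has energy at most $2\mathcal E_\uparrow(S)$.

It follows that $\beta_o(N/3)\le11\beta_\uparrow(N)$, and hence $\Lambda_o\le11\Lambda_\uparrow$.

*(b)* Consider any ordering and any $S$ with $|S|\ge N$. For $s<\zeta_{(\lceil N/2\rceil)}$ we have $\nu(s)\le N/2$, so at least half of $S$ lies in $s$-runs. Each run is followed by a position of level at most $s$, so there are at most $\nu(s)$ runs. By convexity,
$$\mathcal E(S)\ge(|S|/2)^{3/2}\,H(\lceil N/2\rceil).\tag{12}$$
This gives $\Lambda_o\ge\Lambda_*/4$.

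Now shuffle the steps, and let $S_N$ be a fixed labelled set of $N$ lowest positions. Only thresholds $s<\zeta_{(N)}$ contribute to its energy, and for these $\nu=\nu(s)<N$.

Two given steps of level above $s$ share a round with probability at most $1/T$. None of the $\nu-T$ steps of level at most $s$ separates them with probability $2/(\nu-T+2)$. So they share a run with probability at most $3/\nu$. Hence
$$\mathbb E\sum_I|S_N\cap I|^2\le N+3N^2/\nu\le4N^2/\nu .$$
Since $\sum_I|S_N\cap I|\le N$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\mathcal E(S_N)\le2N^{3/2}H(N).\tag{13}$$
Therefore $\mathbb E\Lambda_{\rm rand}\le2\Lambda_*$.

*(c)* Every run has at most $J$ positions. So in any ordering,
$$\beta(N)\le\frac{\mathcal E(S_N)}{N^{3/2}}\le\sqrt{\frac JN}\;\zeta_{(N)}\le\sqrt J\,H(N),$$
and hence $\Lambda_o\le\sqrt J\Lambda_*$.

For the linear schedule put $b=L^2D^2/T^4$. Inequality (1) with $B_t=bt$ gives
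$$\Lambda_\uparrow\ge\min\Big\{\frac{LD^2}{4T^2},\,D\beta(2T)\Big\}\ge\frac{cLD^2}{J^2\sqrt{\log J}} .$$
On the other hand, $\nu(s)=\max\{J,\lfloor Js^2/b\rfloor\}$ for $s<\zeta_{(n)}=\sqrt{b(J+1)}$. So $H(n)\le C\sqrt{b/J}\,\log J$. Taking $N=n$ gives $\Lambda_*\le CLD^2J^{-5/2}\log J$, which proves the stated ratio.

*(d)* If a round is sorted in either direction, its steps above any level form one run. So sorting within rounds maximizes the energy of every labelled set.

For shuffling, take any set $S$ in any within-round ordering. Let $S^t$ be its part in round $t$, including the barrier if it is in $S$. Apply (12) and (13) to that round alone. After shuffling, the $\lceil|S^t|/2\rceil$ lowest positions of the round have expected energy at most $6\mathcal E(S^t)$. Energy is additive over rounds. We obtain a set of size at least $|S|/2$ and expected energy at most $6\mathcal E(S)$, which gives $\mathbb E\Lambda_{\rm rand}\le C\Lambda_o$. ∎

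## S4. Related Work

**Federated lower bounds.** Woodworth et al. [5] found the minimax rate for identical clients with stochastic gradients, up to logarithms. Woodworth, Patel and Srebro [2] bounded the error of Local SGD under a uniform dissimilarity bound. Their algorithm-independent lower bound, and the sharper one of Patel et al. [3], constrain dissimilarity only at the optimum. Recent work [4] studies Local SGD under second-order heterogeneity. All of these keep the client losses fixed. Our hard losses change over time, as [1] permits, so our lower bounds make no claim about fixed losses.

**Ordering.** Song, Chaudhuri and Sarwate [6] showed that the better order of clean and noisy data for SGD depends on the learning rate. Weinshall and Amir [7] related example difficulty to the progress of SGD for two convex losses. Wu, Dyer and Neyshabur [8] found empirically that random orders are competitive on standard benchmarks. These works concern particular optimizers, whereas Theorem 4 compares the best algorithms for each order.

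**Inexact gradients.** Schmidt, Le Roux and Bach [9] gave upper bounds for arbitrary error sequences, and Van Dessel and Glineur [10] optimized bounds of this type over the accuracies. The closest work to our upper bound uses multilevel debiasing inside gradient methods [11, 12, 15]. There the algorithm buys any accuracy whenever it wishes, so no order is imposed. The lower bound of Paing and Jacot [12] compares two functions at a single accuracy. Our problem fixes the accuracies and their order, and Lemma 4 combines all accuracy scales in one instance.

**Borrowed techniques.** Randomized truncation is taken from McLeish [13] and Rhee and Glynn [14]. Smoothed maxima of shifted linear functions, and a radial piece to control distant queries, appear in [18, 19]. The random rotation argument follows [20, 21], and dividing a chain between machines follows [22]. The pair $(\Phi,\mathcal E)$ is a discrete, one-sided analogue of the Wolff potential and energy [23]. To our knowledge, the characterization by run energy, the greedy construction that makes the bounds match, and the ordering theorem are new.

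## References

[1] S. Vahidian, S. Kadaveru, W. Baek, W. Wang, V. Kungurtsev, C. Chen, M. Shah, B. Lin. When do curricula work in federated learning? arXiv:2212.12712, 2022.

[2] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[3] K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, N. Srebro. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.

[4] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[5] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[6] S. Song, K. Chaudhuri, A. Sarwate. Learning from data with heterogeneous noise using SGD. AISTATS, 2015.

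[7] D. Weinshall, D. Amir. Theory of curriculum learning, with convex loss functions. arXiv:1812.03472, 2018.

[8] X. Wu, E. Dyer, B. Neyshabur. When do curricula work? ICLR, 2021.

[9] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NIPS, 2011.

[10] G. Van Dessel, F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.

[11] Y. Hu, J. Wang, X. Chen, N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.

[12] A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[13] D. McLeish. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods and Applications, 2011.

[14] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

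[15] A. Beatson, R. P. Adams. Efficient optimization of loops and limits with randomized telescoping sums. ICML, 2019.

[16] G. Lan. An optimal method for stochastic composite optimization. Mathematical Programming, 2012.

[17] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM Journal on Optimization, 2013.

[18] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 2015.

[19] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. Journal of Machine Learning Research, 2020.

[20] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[21] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

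[22] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

[23] L. I. Hedberg, T. H. Wolff. Thin sets in nonlinear potential theory. Annales de l'Institut Fourier, 1983.
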